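\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{dfn}[theorem]{Definition}

\newcommand{\calI}{\mathcal{I}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\frakm}{\mathfrak{m}}
\newcommand{\ract}{\mathbin{\leftharpoonup}}
\newcommand{\lact}{\mathbin{\rightharpoonup}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\w}[1]{\mathcal{W}(#1)}
\newcommand{\pair}[2]{{\ll}#1,#2{\gg}}
\newcommand{\pf}{\medskip\noindent{\sc Proof: }}

\title{Elementary Proofs of the Realization Theorems \protect\\
For Data Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short, self-contained proofs of the state space theorem and the
parametrized realization theorem of Grossman and Larson. The state
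coordinates are taken from the shifts of the given series, so that only
linear algebra and the Leibniz rule are needed.
\end{abstract}

\section{Introduction}

Suppose that we monitor a fleet of machines. Each sensor reading updates
a short summary of the machine that sent it, and a classifier uses the
summary to decide whether that machine needs repair. For every finite
history $w$ of labeled readings, we can record the fraction $p_w$ of the
machines which are classified correctly. The result is a formal series
\[
p=\sum_w p_w w.
\]
A realization theorem goes in the other direction. It starts from a
series satisfying a finiteness condition and finds a finite dimensional
mechanism which generates it.

Grossman and Larson~\cite{GL:2009} prove two such theorems. Their state
space theorem (Theorem~3.3 there) says that finitely many series of
finite Lie rank are produced by one algebra of power series in finitely
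many variables. Their parametrized realization theorem (Theorem~5.2
there), which they call their main theorem, reduces a family of
classifiers on the state space to finitely many parameters. In this
paper we give simpler proofs of both.

The state space theorem extends the formal part of a theorem of
Fliess~\cite{Fliess}, which we recall but do not use.

\begin{theorem}[Fliess]
For a real formal series $p$ on a finite alphabet, the following are
equivalent:
\begin{enumerate}
\item $p$ has finite Lie rank;
\item there are a power series $f$ in finitely many commuting variables,
and a formal vector field $E_s$ for each letter $s$, such that
$p(s_1\cdots s_d)=(E_{s_d}\cdots E_{s_1}f)(0)$ for every word
$s_1\cdots s_d$.
\end{enumerate}
\end{theorem}

In theorems of this kind it is easy to write down an algebra $R$ which
produces the series. The work lies in finding coordinates for $R$.
In~\cite{GL:2009} this is done by identifying a bialgebra with an
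enveloping algebra (the Milnor--Moore theorem), choosing a
Poincar\'e--Birkhoff--Witt (PBW) basis, passing to a quotient coalgebra,
and multiplying elements of the dual basis.

Our observation is that the definition of Lie rank already supplies
coordinates: they are linear combinations of shifts of the given series.
Once they are in hand, expanding an element of $R$ as a power series
amounts to solving a triangular linear system. Neither the
Milnor--Moore theorem nor the PBW theorem is needed. We also have no
vector fields to construct, no exponentials to differentiate, and no
bracket relations to check. For the parametrized theorem, a duality
argument in a finite dimensional space replaces the construction with
coideals and monomial bases.

Section~2 fixes notation. Section~3 proves the state space theorem.
Section~4 recalls classifiers and their realizations. Section~5 proves
the parametrized realization theorem, independently of Section~3.

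The closest earlier proofs are those of Reutenauer~\cite{Reutenauer} and
of Grossman and Larson~\cite{GL:1992,GL:2009}, all of which use PBW. We
keep their algebra $R$, and our proof that finite Lie rank is necessary
condenses the one in~\cite{GL:1992}. The algebra itself goes back to
Blattner's proof~\cite{Blattner} of the Guillemin--Sternberg
theorem~\cite{GS}; see the survey~\cite{Draisma}. The recent direct
proof of that theorem by Beauchard, Le Borgne and Marbach~\cite{BLM},
who also treat Fliess's problem, takes its coordinates from a PBW basis
as well. Analytic approaches can be found in~\cite{Isidori}
and~\cite{Jakubczyk}.

The ingredients of our argument are classical. Using derivatives of the
output as coordinates is familiar from observability
theory~\cite{HK}. Lemma~\ref{unique} is the usual reordering argument
which shows that ordered monomials span. The leading term computation
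in Lemma~\ref{triangular} is standard for Hopf
algebras~\cite{Sweedler}, and a similar one is used in
\cite[Section~3]{BLM} to compare realizations already constructed. What
we add is that, together, they prove existence without the difficult
half of PBW, the linear independence of ordered monomials.

\section{Preliminaries}

Throughout, $k$ is a field of characteristic~$0$. This is assumed
in~\cite{GL:1992} and is implicit in~\cite{GL:2009}; see
Remark~\ref{char}. We write $V^*$ for the space of all linear forms on
a vector space $V$.

Let $S$ be a monoid of events. As in~\cite{GL:2009}, $U=kS$ is assumed
to be a bialgebra in which the generators of $S$ lie in the space of
primitive elements
\[
P=\{\,v\in U\mid \Delta(v)=v\otimes1+1\otimes v\,\}.
\]
Our proofs apply to any bialgebra $U$ generated by its primitive
elements. Such a $U$ is spanned by the products $v_1\cdots v_d$ with
$v_i\in P$ and $d\ge0$, which we call {\em products of length $d$}.
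The space $P$ is closed under commutators, and the counit vanishes on
it.

The dual $U^*$ is an algebra under $(qq')(u)=(q\otimes q')(\Delta u)$.
It is commutative, since $\Delta$ is symmetric on generators. Its unit
is the counit of $U$, and its augmentation is $\epsilon(q)=q(1)$.
The formulas
\[
(u\lact q)(u')=q(u'u),\qquad (q\ract u)(u')=q(uu')
\]
define commuting left and right actions of $U$ on $U^*$. We call
$q\ract u$ a {\em shift\/} of $q$.

A {\em right $U$-module algebra\/} is an algebra with a right action of
$U$ such that
$(fg)\cdot u=\sum_{(u)}(f\cdot u_{(1)})(g\cdot u_{(2)})$ and $U$ acts on
$1$ through the counit. Left module algebras are defined in the same
way. In either case, primitive elements act as derivations. Since
$\Delta$ and the counit are multiplicative, both actions above make
$U^*$ a module algebra.

Multiplying out the iterated coproducts of $v_1,\ldots,v_d\in P$ gives
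the Leibniz rule: for $y_1,\ldots,y_m\in U^*$,
\begin{equation}\label{leibniz}
(y_1\cdots y_m)(v_1\cdots v_d)=\sum y_1(v_{I_1})\cdots y_m(v_{I_m}).
\end{equation}
The sum is over all ways to distribute $1,\ldots,d$ among disjoint sets
$I_1,\ldots,I_m$. Here $v_I$ is the product of the $v_i$ with $i\in I$,
in their original order, and $v_\emptyset=1$.

\section{Coordinates for the state space}

The following notions are those of~\cite{GL:1992,GL:2009}.

\begin{dfn}
A series $p\in U^*$ has {\em finite Lie rank\/} if the space $P\lact p$
is finite dimensional. It is {\em differentially produced by $(R,f)$\/}
if $R$ is a commutative right $U$-module algebra with an augmentation
$\epsilon$, and $f\in R$ satisfies $p(u)=\epsilon(f\cdot u)$ for all
$u\in U$.
\end{dfn}

\begin{theorem}[Grossman--Larson]\label{state}
For $p_1,\ldots,p_r\in U^*$, the following are equivalent:
\begin{enumerate}
\item every $p_j$ has finite Lie rank;
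\item there is an augmented algebra $R$, with
$(\Ker\epsilon)/(\Ker\epsilon)^2$ finite dimensional, such that every
$p_j$ is differentially produced by $(R,f_j)$ for some $f_j\in R$;
\item there is a subalgebra $R\subseteq U^*$, isomorphic to a formal
power series algebra $k[[t_1,\ldots,t_n]]$, such that every $p_j$ is
differentially produced by $(R,f_j)$ for some $f_j\in R$.
\end{enumerate}
\end{theorem}

\pf
Assume (1). To prove (3), put
\begin{align*}
L&=\{\,v\in P\mid v\lact p_j=0\text{ for all }j\,\},\\
R&=\{\,q\in U^*\mid v\lact q=0\text{ for all }v\in L\,\}.
\end{align*}
As an intersection of kernels of derivations, $R$ is a subalgebra. It
contains the $p_j$, and it is stable under $\ract$ because the two
actions commute. Since $p_j(u)=\epsilon(p_j\ract u)$, the pair
$(R,p_j)$ produces $p_j$. It remains to identify $R$.

The space $L$ is the kernel of a linear map from $P$ to
$\bigoplus_j(P\lact p_j)$, so it has finite codimension $n$. Let
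$e_1,\ldots,e_n$ be a basis of a complement of $L$ in $P$. The identity
\[
(p_j\ract u)(v)=p_j(uv)=(v\lact p_j)(u)
\]
shows that the common kernel in $P$ of the shifts $p_j\ract u$ is
exactly $L$. Their restrictions to $P$ therefore span $(P/L)^*$. Take
linear combinations of shifts which are dual to the $e_i$, and subtract
their constant terms, which does not change their values on $P$. This
gives
\begin{equation}\label{coords}
x_1,\ldots,x_n\in R,\qquad x_i(1)=0,\qquad x_i(e_j)=\delta_{ij}.
\end{equation}
We use multi-indices $\alpha,\gamma\in\mathbb{N}^n$ in the usual way;
in particular, $e^\gamma=e_1^{\gamma_1}\cdots e_n^{\gamma_n}$.

\begin{lemma}\label{unique}
If $q\in R$ and $q(e^\gamma)=0$ for all $\gamma$, then $q=0$.
\end{lemma}

\pf
We have $q(1)=0$. Let $d\ge1$, and suppose that $q$ vanishes on
products of length $d-1$. Exchanging two adjacent factors of
$v_1\cdots v_d$ changes it by such a product, because their commutator
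lies in $P$. So $q(v_1\cdots v_d)$ is a symmetric multilinear form on
$P$. It vanishes if some factor lies in $L$, since that factor can be
moved to the right end and $q\in R$. It also vanishes if all factors
are among the $e_i$, since they can be sorted. Hence it is zero, and
the lemma follows by induction.

\begin{lemma}\label{triangular}
The substitution
$F=\sum c_\alpha t^\alpha\mapsto F(x)=\sum c_\alpha x^\alpha$ defines an
algebra homomorphism $k[[t_1,\ldots,t_n]]\to R$. For any family of
scalars $(b_\gamma)$, there is exactly one $F$ such that
$F(x)(e^\gamma)=b_\gamma$ for all $\gamma$.
\end{lemma}

\pf
Apply (\ref{leibniz}) to $x^\alpha$. Since $x_i(1)=0$, a term vanishes
whenever one of its sets is empty. So $x^\alpha$ vanishes on products
of length less than $|\alpha|$. On any finite subset of $U$, the sum
$F(x)$ may therefore be computed from a polynomial truncation of $F$.
It follows that substitution is well defined and multiplicative. Also
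$F(x)(uv)=0$ for $u\in U$ and $v\in L$, since this holds for each
$x^\alpha$. Thus $F(x)\in R$.

If $|\alpha|=|\gamma|$, then by (\ref{leibniz}) and (\ref{coords}) the
number $x^\alpha(e^\gamma)$ counts the bijections between the factors of
$x^\alpha$ and those of $e^\gamma$ which match every $x_i$ with an
$e_i$. There are $\gamma!$ of these if $\alpha=\gamma$, and none
otherwise. The equations $F(x)(e^\gamma)=b_\gamma$ thus read
\[
\gamma!\,c_\gamma+\sum_{|\alpha|<|\gamma|}c_\alpha\,x^\alpha(e^\gamma)
=b_\gamma.
\]
Since $\gamma!\ne0$, they have a unique solution, found by recursion on
$|\gamma|$. This proves the lemma.

\medskip

Taking all $b_\gamma=0$ shows that substitution is injective. Given
$q\in R$, take $b_\gamma=q(e^\gamma)$. Then $F(x)=q$ by
Lemma~\ref{unique}, so substitution is surjective. This proves (3).

To see that (3) implies (2), note that the kernel of an augmentation of
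$k[[t_1,\ldots,t_n]]$ is its maximal ideal, which is spanned modulo its
square by $t_1,\ldots,t_n$.

Finally, assume (2) and put $\frakm=\Ker\epsilon$. Each $v\in P$ acts
on $R$ as a derivation, so the linear form
$\delta_v(g)=\epsilon(g\cdot v)$ vanishes on $k1+\frakm^2$. This
subspace has finite codimension, so the forms $\delta_v$ span a finite
dimensional space. The formula
\[
(v\lact p_j)(u)=p_j(uv)=\delta_v(f_j\cdot u)
\]
exhibits $P\lact p_j$ as a linear image of that space. This gives (1),
and Theorem~\ref{state} is proved.

\begin{rmk}\label{char}
{\rm
The hypothesis on $k$ cannot be dropped. In characteristic $c>0$,
derivations kill $c$-th powers, so $(q-q(1)1)^c=0$ for all $q\in U^*$.
Condition (3) then forces $R=k$, which produces only constant series.
But on $U=k[s]$, the form which extracts the coefficient of $s$ has
finite Lie rank and is not constant.
}
\end{rmk}

\section{Classifiers and realizations}

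We recall the setting of \cite[Section~4]{GL:2009}. Let $\calI$ and
$\calL$ be finite sets of profile identifiers and of labels. Let
$\w{D}$ be the set of words in $D=\calI\times\calL\times S$, and put
$H=k\w{D}$. Fix a state space $X$ on which $S$ acts from the right.

\begin{dfn}
The {\em classifiers\/} are the elements of the set $\calF$ of all maps
$X\to\calL$. A {\em learning set of profiles\/} is a family
$\chi=(\ell_i,z_i)_{i\in\calI}$ of elements of $\calL\times X$.
\end{dfn}

The event $(i,\ell,s)$ replaces the $i$-th member of $\chi$ by
$(\ell,z_i\cdot s)$ and leaves the others alone. This defines
$\chi\cdot h$ for $h\in\w{D}$. The classification rate of $f$ on $\chi$
is
\[
\pair{f}{\chi}=\frac{|\{\,i\in\calI\mid f(z_i)=\ell_i\,\}|}{|\calI|}.
\]
From now on $\chi$ is fixed.

\begin{dfn}
A classifier $f$ {\em realizes\/} $p\in H^*$ if
$p(h)=\pair{f}{\chi\cdot h}$ for all $h\in\w{D}$.
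\end{dfn}

Suppose that $f$ realizes $p$. For $\ell\in\calL$, let $f_\ell$ be
obtained from $f$ by replacing every value other than $\ell$ by a symbol
outside $\calL$, and put $p_\ell(h)=\pair{f_\ell}{\chi\cdot h}$.
Sorting the correctly classified profiles by label gives
\begin{equation}\label{sum}
p=\sum_{\ell\in\calL}p_\ell.
\end{equation}

\section{Realizations with finitely many parameters}

\begin{dfn}
A {\em parametrized realization\/} of $p$ consists of a vector space $A$
and a map $M:A\to\calF$ such that some $M(a)$ realizes $p$. It is
called {\em $A$-finite\/} when the parameter space has finite dimension.
\end{dfn}

The requirement that some $M(a)$ realize $p$ is left implicit in
\cite[Definition~5.1]{GL:2009}. Two other conventions of that paper
need to be spelled out.

First, $A$ is an abstract vector space, so we give it the discrete
topology. The compact open topology on $A^*$ is then the topology of
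pointwise convergence.

Second, the action of $A^*$ on $p_\ell$ is not defined explicitly
in~\cite{GL:2009}. The proof there treats each coefficient $p_\ell(h)$,
and hence their sum $p(h)$, as a formal function of the parameters. This
means an element of $k[A^*]^*$, where $k[A^*]$ is the symmetric algebra
on $A^*$. The action is by $\lact$ on each coefficient. We say that
$q\in k[A^*]^*$ {\em depends only on the parameters in\/} a subspace
$W\subseteq A$ if $q(\beta_1\cdots\beta_d)$ is always determined by the
restrictions of $\beta_1,\ldots,\beta_d\in A^*$ to $W$. We use this
convention only in part~(c) below. Parts (a) and (b) hold whatever
action is meant.

\begin{theorem}[Grossman--Larson]\label{main}
Let $p\in H^*$, and let $M:A\to\calF$ be a family of classifiers
parametrized by a vector space $A$. Suppose that:
\begin{enumerate}
\item $f=M(a)$ realizes $p$ for some $a\in A$;
\item for every $\ell\in\calL$, the set
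$L_\ell=\{\,\beta\in A^*\mid\beta\lact p_\ell=0\,\}$ is a subspace of
finite codimension, closed in the compact open topology.
\end{enumerate}
Then $p$ has an $A$-finite realization. More precisely, let
$L_\ell^\perp$ be the annihilator of $L_\ell$ in $A$, and put
$A^0=\sum_\ell L_\ell^\perp$. Then:
\begin{enumerate}
\item[(a)] $A^0$ is finite dimensional, and $M^0(b)=M(a+b)$, for
$b\in A^0$, is a parametrized realization of $p$;
\item[(b)] a form $\beta\in A^*$ kills every $p_\ell$ if and only if it
vanishes on $A^0$;
\item[(c)] every $p_\ell(h)$ and every $p(h)$ depends only on the
parameters in $A^0$.
\end{enumerate}
\end{theorem}

Theorem~5.2 of~\cite{GL:2009} asserts only that an $A$-finite
realization exists. Read literally, this follows from hypothesis~(1)
alone, by restricting $M$ to the span of $a$. The substance of the
result is the further conclusion~(c), which is reached in the proof
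given there, with the same space $A^0$. For that reason we have
included it in the statement.

\pf
Evaluation embeds $L_\ell^\perp$ in the finite dimensional space
$(A^*/L_\ell)^*$. Since $\calL$ is finite, $A^0$ is finite dimensional.
Since $M^0(0)=f$, part~(a) follows.

Let $\beta\notin L_\ell$. As $L_\ell$ is closed, there is a finite
subset of $A$ on which no element of $L_\ell$ agrees with $\beta$. Let
$W$ be its span. Then $\beta|_W$ lies outside the subspace $L_\ell|_W$
of $W^*$, so some vector of $W=W^{**}$ is killed by $L_\ell$ but not by
$\beta$. Thus a form lies in $L_\ell$ exactly when it vanishes on
$L_\ell^\perp$. Taking all $\ell$ together gives~(b).

Let $q=p_\ell(h)$. If $\beta_d$ and $\beta_d'$ agree on $A^0$, then by
(b)
\[
q(\beta_1\cdots\beta_{d-1}\beta_d)-q(\beta_1\cdots\beta_{d-1}\beta_d')
=\bigl((\beta_d-\beta_d')\lact q\bigr)(\beta_1\cdots\beta_{d-1})=0.
\]
The factors commute, so each in turn can be replaced by any form with
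the same restriction to $A^0$. This proves (c) for $p_\ell(h)$, and
(\ref{sum}) gives it for $p(h)$. Theorem~\ref{main} is proved.

\begin{rmk}
{\rm
The description by power series in \cite[Lemma~5.3]{GL:2009} was not
needed, but it also follows from what we have proved.
Lemmas~\ref{unique} and~\ref{triangular} use only a generating Lie
algebra $P$ of primitive elements, a subspace $L$, a basis
$e_1,\ldots,e_n$ of a complement, and elements satisfying
(\ref{coords}). Take $U=k[A^*]$, $P=A^*$ and $L=L_\ell$. Let
$a_1,\ldots,a_n$ be a basis of $L_\ell^\perp$, and choose $e_j\in A^*$
with $e_j(a_i)=\delta_{ij}$. By the proof of (b), the $e_j$ are a basis
of a complement of $L_\ell$. Regard $a_i$ as the form on $k[A^*]$ which
is $\beta\mapsto\beta(a_i)$ in degree one and zero in other degrees.
Then $\beta\lact a_i=\beta(a_i)1$, so (\ref{coords}) holds with
$x_i=a_i$. The formal functions killed by $L_\ell$ therefore form the
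algebra $k[[a_1,\ldots,a_n]]$.
}
\end{rmk}

\end{document}
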